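\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Seff}{S_{\mathrm{eff}}}
\newcommand{\bhat}{\widehat{\beta}_{n}}
\newcommand{\btil}{\widetilde{\beta}_{n}}
\newcommand{\tq}{\widetilde{q}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asp}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{exmp}{Example}

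\title{Semiparametric efficiency of the exact Cox estimator under arbitrary ties whenever the coefficient is identified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cox's regression model and his ``exact'' partial likelihood both allow tied failure times. \citet{baer2026} recently
proved that the resulting estimator is semiparametrically efficient if the failure distribution has finitely many mass
points and further regularity conditions hold. We remove these assumptions. In the Cox model with finite-variance
covariates, the exact estimator is efficient at every distribution at which the coefficient is identified. The mass
points may be infinite in number or dense, and nothing is assumed about the censoring distribution or the length of
follow-up. The conclusion holds uniformly over the pattern of ties when the information stays bounded below, and finite
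variance cannot be replaced by any lower moment. The proof rests on a finite-sample bound on the information discarded
by the partial likelihood, which is of order at most $\log n$ for bounded covariates. Finally, we show that Baer's faster
profiled estimator is efficient under arbitrary ties if the covariates have three moments, while under any lower moment
it can fail to be root-$n$ consistent.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Suppose that each subject in a study contributes a vector of covariates and a failure time that may be right censored.
Such data are most often summarized by the regression coefficient of \citet{cox1972}. In its original form, Cox's model
has proportional hazards where the failure distribution is continuous and proportional odds where it has mass. Cox also
gave a partial likelihood, now called exact, that applies to both situations.

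For continuous failure times the large-sample theory is classical. Asymptotic normality is due to \citet{tsiatis1981} and
\citet{andersen1982}, whose theorems for independent and identically distributed data use exponential moments of the
covariates. \citet{begun1983} proved semiparametric efficiency. \citet{hjort1993} used concavity to relax the regularity
conditions, and \citet{wong1986} developed a general theory of partial likelihood.

Much less is known when there are ties. \citet{prentice2003} treated mixed failure distributions in a different model.
\citet{tan2020} studied a Mantel--Haenszel alternative to the exact estimator in discrete time. The closest work is that
of \citet{baer2026}, who derived the efficient influence function for a general failure distribution. His Theorem~3 shows
that the exact estimator attains the bound, provided that the set of mass points is finite and additional technical
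conditions hold. Under finiteness, every mass point carries a tie of order $n$, so that the large-stratum theory of
\citet{arratia2005} is available. With infinitely many mass points, or with a time grid that is refined as $n$ grows, a
sample can contain a growing number of ties of very different sizes. A limit theorem for one large stratum then no longer
suffices. For a single logistic stratum of any size, \citet{he2026} recently bounded the expected information lost by
conditioning on the number of events. Their pairwise identity is one of our ingredients.

This paper has three main results. First, we bound in finite samples the distance between the exact partial likelihood
score and the efficient score, and likewise for the observed information (Theorem~\ref{thm:info}). The bounds require no
control of the number or size of the ties. Second, and most importantly, we prove that the exact estimator is efficient
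at every distribution in the model at which the coefficient is identified (Theorem~\ref{thm:main}). No estimator can be
consistent without identification, so this condition is necessary as well as sufficient. The result extends to
distributions that change with $n$ (Theorem~\ref{thm:unif}). Third, we find the number of covariate moments needed by the
profiled estimator of \citet{baer2026} under arbitrary ties. It is three, compared with two for the exact estimator
(Theorem~\ref{thm:profile}).

Section~\ref{sec:back} introduces the model and the estimators, Section~\ref{sec:bound} compares the partial likelihood
with the efficiency bound, and Section~\ref{sec:est} treats estimation. All proofs are in the Supplementary Material,
which follows the discussion in Section~\ref{sec:disc}.

\section{Background}
\label{sec:back}

In this section we fix notation for the model and the two estimators.

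\subsection{The Cox model}

An observation is $(L,X,\Delta)$, with covariates $L\in\R^p$, time at risk $X\in(0,\infty)$, and failure indicator
$\Delta\in\{0,1\}$. Put $N(t):=\one(X\le t,\Delta=1)$, $\delta N(t):=N(t)-N(t-)$, and $Y(t):=\one(X\ge t)$. Integrals
without limits are over $(0,\infty)$, and $|\cdot|$ is the Euclidean norm.

For a $\sigma$-finite Borel measure $A$ on $(0,\infty)$, let $a_t:=A(\{t\})$, and let $\mJ:=\{t:a_t>0\}$ be its countable
set of mass points. For $\beta\in\R^p$ define
\begin{equation*}
    \lambda(t;l):=\frac{e^{\beta^\top l}}{1+a_te^{\beta^\top l}},\qquad
    v(t;l):=\frac{e^{\beta^\top l}}{(1+a_te^{\beta^\top l})^2}=\lambda(t;l)\{1-a_t\lambda(t;l)\}.
\end{equation*}

\begin{defn}
\label{defn:cox}
The Cox model $\M$ consists of the distributions $\P$ with $\E|L|^2<\infty$ such that, for some pair $(\beta,A)$, almost
surely
\begin{equation}
    \E\{N(t)\mid L\}=\int_{(0,t]}\E\{Y(u)\mid L\}\,\lambda(u;L)\dd A(u)\qquad\text{for all }t>0. \label{eq:model}
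\end{equation}
The coefficient is \emph{identified} at $\P$ if all such pairs have the same $\beta$.
\end{defn}

Thus the observed failure hazard is $\mathrm{d}\Lambda(t;l)=\lambda(t;l)\dd A(t)$. Taking
$\mathrm{d}A(t)=\mathrm{d}\Lambda(t;0)/\{1-\delta\Lambda(t;0)\}$ gives Definition~1 of \citet{baer2026}, which also
includes finite variance. We do not require $X$ to be bounded or $L=0$ to be supported. Under conditionally independent
censoring, $\Lambda$ is also the cumulative hazard of the latent failure time over the support of the data.

\begin{exmp}[Continuous]
If $\mJ$ is empty, then $\mathrm{d}\Lambda(t;l)=e^{\beta^\top l}\dd A(t)$, and $A$ is the baseline cumulative hazard.
\end{exmp}

\begin{exmp}[Discrete]
If $A$ is carried by $\mJ$, then a subject at risk at $t\in\mJ$ fails at that time with odds $a_te^{\beta^\top l}$. The
set $\mJ$ may be a finite grid, the positive integers, or all the rationals in an interval.
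\end{exmp}

\subsection{Estimator review}
\label{sec:review}

Given $n$ observations, let $\mR_t:=\{i:X_i\ge t\}$ be the risk set and $d_t:=\sum_i\delta N_i(t)$ the number of failures
at $t$. Let $\sigma_d$ denote the elementary symmetric polynomial of degree $d$. The \emph{Cox estimator} $\bhat$
maximizes the exact log partial likelihood
\begin{equation*}
    \ell_n(b):=\sum_{t:\,d_t>0}\Bigl\{\sum_{i\in\mR_t}b^\top L_i\,\delta N_i(t)
    -\log\sigma_{d_t}\bigl(e^{b^\top L_i}:i\in\mR_t\bigr)\Bigr\}.
\end{equation*}
Each term is a log probability under \emph{rejective sampling} \citep{hajek1964}, which selects a subset of $\mR_t$ of
size $d_t$ with probability proportional to the product of its weights $e^{b^\top L_i}$. Let $\pi_i(t;b)$ be the
probability that subject $i$ is selected. The score and the observed information are
\begin{equation*}
    U_n(b):=\sum_t\sum_{i\in\mR_t}L_i\{\delta N_i(t)-\pi_i(t;b)\},\qquad H_n(b):=-\nabla^2\ell_n(b).
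\end{equation*}
The matrix $H_n(b)$ is the sum over $t$ of the covariance matrices of the selected covariate totals, so $\ell_n$ is
concave.

Evaluating $\pi_i(t;b)$ by the usual recursion is costly for large ties. \citet[Section~4.3]{baer2026} therefore proposed
a \emph{profiled estimator} $\btil$, which is a root of
\begin{equation*}
    \widetilde U_n(b):=\sum_t\sum_{i\in\mR_t}L_i\{\delta N_i(t)-\tq_i(t;b)\}.
\end{equation*}
When $1<d_t<|\mR_t|$, the fitted probability is $\tq_i(t;b):=\widetilde ae^{b^\top L_i}/(1+\widetilde ae^{b^\top L_i})$,
with $\widetilde a>0$ chosen so that $\sum_{i\in\mR_t}\tq_i(t;b)=d_t$. At all other times $\tq_i=\pi_i$. The function
$\widetilde U_n$ is also the gradient of a concave function, because each modified term comes from maximizing a logistic
log likelihood over its intercept.

\section{The efficiency bound}
\label{sec:bound}

In this section we confirm that the efficiency bound is valid throughout $\M$, and then measure how far the partial
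likelihood falls short of it in a finite sample.

\subsection{The efficient influence function}

Write $y(t):=Y(t)v(t;L)$ and $M(t):=N(t)-\int_{(0,t]}Y(u)\lambda(u;L)\dd A(u)$. Let $\mu(t):=\E\{y(t)L\}/\E\{y(t)\}$,
with $\mu(t):=0$ where the ratio is undefined. The efficient score found by \citet[Theorem~2]{baer2026} and its
covariance matrix are
\begin{equation*}
    \Seff:=\int\{L-\mu(t)\}\dd M(t),\qquad
    \mI:=\int\E\bigl[y(t)\{L-\mu(t)\}\{L-\mu(t)\}^\top\bigr]\dd A(t).
\end{equation*}
Both are well defined on all of $\M$, since $h^\top\mI h\le\E(h^\top L)^2$ for $h\in\R^p$.

\begin{prop}
\label{prop:bound}
Let $\P\in\M$.
\begin{enumerate}
    \item[(i)] The coefficient is identified at $\P$ if and only if $\mI$ is nonsingular.
    \item[(ii)] For every $h\in\R^p$ and bounded measurable $g$, there is a path $\P_\epsilon$ in $\M$ through $\P$, with
    coefficient $\beta+\epsilon h$, that is differentiable in quadratic mean with score
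    $\int\{h^\top L-g(t)\}\dd M(t)$.
\end{enumerate}
\end{prop}

The scores in (ii) form a linear space whose closure contains the coordinates of $\Seff$, and each has covariance $\mI h$
with $\Seff$. By the convolution theorem \citep[Theorem~25.20]{vaart1998}, $\mI^{-1}$ is therefore a lower bound on the
asymptotic covariance of regular estimators at every identified $\P$. As in \citet{baer2026}, we call an estimator
\emph{efficient} if it is asymptotically linear with influence function $\mI^{-1}\Seff$.

\subsection{The information in the partial likelihood}

Consider $n$ independent observations from $\P\in\M$, and let $Z_n:=\sum_{i=1}^nS_{\mathrm{eff},i}$. The cost of the
unknown baseline is governed by
\begin{equation*}
    \rho_n:=\E\int\max_{i\le n}Y_i(t)\lambda(t;L_i)\dd A(t).
\end{equation*}
This is the expected number of times at which the member of the risk set with the largest $\beta^\top L_i$ fails, where
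equal values are ordered by index. In particular $\rho_n\le n$.

\begin{thm}
\label{thm:info}
Let $\P\in\M$, and suppose that $h^\top L$ takes values in an interval of length $R$. Then for every $n\ge1$,
\begin{align}
    \E\bigl[h^\top\{Z_n-U_n(\beta)\}\bigr]^2=h^\top\{n\mI-\E H_n(\beta)\}h&\le R^2\rho_n, \label{eq:loss}\\
    \E\bigl|h^\top\{H_n(\beta)-n\mI\}h\bigr|&\le3R^2\sqrt{n(1+\rho_n)}. \label{eq:obs}
\end{align}
\end{thm}

\noindent The proof exhibits $U_n(\beta)$ as an orthogonal projection of $Z_n$. Information is lost in two ways: the mean
$\mu(t)$ is replaced by a risk-set mean, and the numbers of failures are conditioned on. The second loss is handled with
the identity of \citet{he2026}. At each time, the two losses together are at most $R^2$ times the largest hazard in the
risk set. The next lemma bounds the total without reference to the baseline or the censoring.

\begin{lem}
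\label{lem:rho}
For every $\P\in\M$ and every integer $K\ge1$,
\begin{equation*}
    \rho_n\le6\sum_{k\in\mathbb Z}\log\bigl\{1+n\P(\lfloor\beta^\top L\rfloor=k)\bigr\}
    \le12K\log(1+n)+6n\P(|\beta^\top L|\ge K).
\end{equation*}
Thus $\rho_n=o(n)$ always, and $\rho_n=O(\log n)$ if $L$ is bounded. If $\E|L|^3<\infty$, then $\rho_n=O(n^{1/4})$.
\end{lem}

\begin{exmp}[Continuous]
Let $\beta=0$, let $A$ be Lebesgue measure, and suppose there is no censoring. Then $\mI=\Var(L)$ and
$\rho_n=\E\max_iX_i=\sum_{m=1}^n1/m$. The risk set of size $m$ contributes $(1-1/m)\Var(L)$ to $\E H_n(0)$, so the loss in
\eqref{eq:loss} equals $\rho_n\Var(h^\top L)$. For a balanced binary covariate this is $R^2\rho_n/4$. Hence
\eqref{eq:loss} is sharp up to a factor of four, and the order $\log n$ is attained.
\end{exmp}

\begin{exmp}[Discrete]
If $A$ is carried by $k$ points, then $\rho_n\le k$, which charges one unit for each unknown intercept. By
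Lemma~\ref{lem:rho}, the charge for bounded covariates is $O(\log n)$ however large $k$ is.
\end{exmp}

\section{Efficient estimation}
\label{sec:est}

From now on the observations are drawn independently from $\P_0\in\M$. Its coefficient is $\beta_0$, and $\Seff$, $\mI$,
$\mJ$, and $\rho_n$ are evaluated at $\P_0$.

\subsection{The Cox estimator}

The following is our main result.

\begin{thm}
\label{thm:main}
Let $\P_0\in\M$ be any distribution at which the coefficient is identified. With probability tending to one, $\ell_n$ has
a unique maximizer $\bhat$, and
\begin{equation}
    \sqrt n(\bhat-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\mI^{-1}S_{\mathrm{eff},i}+o_\P(1),\qquad
    \frac1nH_n(\bhat)=\mI+o_\P(1). \label{eq:main}
\end{equation}
In particular $\bhat$ is efficient, $(n\mI)^{1/2}(\bhat-\beta_0)$ is asymptotically standard normal, and
$2\{\ell_n(\bhat)-\ell_n(\beta_0)\}$ is asymptotically $\chi^2_p$.
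\end{thm}

\noindent The proof combines Theorem~\ref{thm:info} with a truncation of the covariates and a bound on the third
derivative of $\ell_n$ that does not grow with the size of the ties. It concludes by concavity, in the manner of
\citet{andersen1982} and \citet{hjort1993}.

Theorem~\ref{thm:main} contains Theorem~3 of \citet{baer2026}, whose conclusion presupposes that $\mI$ is nonsingular. It
allows infinitely many mass points, hazard increments arbitrarily close to one, unbounded cumulative hazards, and at-risk
probabilities that tend to zero. It also allows $\E e^{\beta_0^\top L}=\infty$.

A limit at a fixed distribution says little about data recorded on a grid whose fineness is comparable to a power of $n$.
To cover such data, we let $\P_0$ depend on $n$.

\begin{asp}
\label{asp:unif}
The dimension $p$ is fixed, and the distributions $\P_0=\P_0^{(n)}\in\M$ are such that $\beta_0$ is bounded, the smallest
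eigenvalue of $\mI$ is bounded away from zero, and $|L|^2$ is uniformly integrable.
\end{asp}

\begin{thm}
\label{thm:unif}
All the conclusions of Theorem~\ref{thm:main} hold under Assumption~\ref{asp:unif}. If in addition $|L|$ is bounded
uniformly in $n$, then both remainders in \eqref{eq:main} are
\begin{equation*}
    O_\P\Bigl(\sqrt{(1+\rho_n)/n}\Bigr)=O_\P\Bigl(\sqrt{\log n/n}\Bigr).
\end{equation*}
\end{thm}

The baseline and the censoring enter Assumption~\ref{asp:unif} only through the lower bound on $\mI$. Since the sequence
is otherwise arbitrary, the usual Wald and likelihood ratio confidence regions have asymptotically correct coverage
uniformly over the pattern of ties. This includes a grid of $k_n$ points for any sequence $k_n$.

The finite variance in Definition~\ref{defn:cox} cannot be weakened to a lower moment, even if the information is assumed
to be finite.

\begin{prop}
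\label{prop:two}
For every $r\in(0,2)$ there is a distribution satisfying \eqref{eq:model}, with $p=1$, $\E|L|^r<\infty$, and
$0<\mI<\infty$, at which the first expansion in \eqref{eq:main} fails.
\end{prop}

\subsection{The profiled estimator}

The profiled estimator fits one intercept for each tied time. When $\mJ$ is infinite, the number of intercepts grows with
$n$, and one may fear the incidental parameter bias of \citet{neyman1948}. \citet{tan2020} raises this concern about
pooled logistic regression with many time intervals. Whether the bias matters turns out to depend on the tails of the
covariates.

\begin{thm}
\label{thm:profile}
\leavevmode
\begin{enumerate}
    \item[(i)] Let the coefficient be identified at $\P_0\in\M$, and suppose that either $\E|L|^3<\infty$ or $\mJ$ is
    finite. Then $\widetilde U_n$ has a root with probability tending to one, and any root $\btil$ is efficient. If $L$ is
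    bounded, then $\btil-\bhat=O_\P(\log n/n)$.
    \item[(ii)] For every $r\in(0,3)$ there is a $\P_0\in\M$ with identified coefficient, $X\le1$, and $\E|L|^r<\infty$
    such that, for every $c>0$,
    \begin{equation*}
        \P_0\bigl(\widetilde U_n\text{ has a root within }c/\sqrt n\text{ of }\beta_0\bigr)\to0.
    \end{equation*}
\end{enumerate}
\end{thm}

\noindent Part (i) extends the efficiency result of \citet{baer2026} for this estimator to arbitrary sets of mass points.
Its proof uses a deterministic comparison of $\tq_i$ with $\pi_i$. In part (ii), many small ties among subjects with
extreme covariates each bias the estimating function in the same direction. The Cox estimator remains efficient at that
distribution by Theorem~\ref{thm:main}.

\section{Discussion}
\label{sec:disc}

\citet{cox1972} asked how efficient his estimator is. For his original model with finite-variance baseline covariates,
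Theorem~\ref{thm:main} gives a complete first-order answer: the estimator is efficient whenever the coefficient can be
estimated at all. By Theorem~\ref{thm:unif}, an analyst need not decide whether the ties are few or many before using it.
The profiled estimator is a valid substitute unless the covariates have very heavy tails.

These results assume that the model is correct, including its logistic form at mass points. Grouping a continuous
proportional hazards model gives a complementary log-log form instead, and we make no claim about that case. We have also
kept the covariates fixed in time and in dimension. Lemma~\ref{lem:rho} uses the fact that a subject's linear predictor
never changes, so a uniform theory for time-dependent covariates would need another bound on $\rho_n$.

\appendix
\section*{Supplementary Material}

\section{A single failure time}

Throughout this section, $x_1,\dots,x_m$ are real numbers lying in an interval of length $R$.

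\subsection{Conditioning on the number of failures}

Let $\xi_1,\dots,\xi_m$ be independent Bernoulli variables with means $q_i\in(0,1)$. Given $d:=\sum_i\xi_i$, they follow
rejective sampling with weights $q_i/(1-q_i)$. Put
\begin{equation*}
    \varepsilon_i:=\xi_i-q_i,\quad V_i:=q_i(1-q_i),\quad V:=\sum_iV_i,\quad
    \bar x:=\frac1V\sum_iV_ix_i,\quad Z^\circ:=\sum_i(x_i-\bar x)\varepsilon_i.
\end{equation*}

\begin{lem}
\label{lem:pair}
There are functions $Q$ and $\Gamma\ge0$ of $(\xi_i)$ such that
\begin{gather*}
    \E(Z^\circ\mid d)=\E(Q\mid d),\qquad \Var(Z^\circ\mid d)=\E(\Gamma\mid d)+\Cov(Q,Z^\circ\mid d),\\
    \E Q^2\le\frac{R^2}V\sum_iV_iq_i^2,\qquad \E\Gamma=\Var(Z^\circ),\qquad
    \Var(\Gamma)\le\frac{R^4}4\Bigl(V+\max_iq_i\Bigr).
\end{gather*}
\end{lem}

The decomposition $Z^\circ=W+Q$ below is taken from \citet[Section~3]{he2026}, and $W$ is a statistic of the type
introduced by \citet{mantel1959}. We add $\Gamma$ in order to control the observed information as well as its mean.

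\begin{proof}
For $i\ne j$ let $\omega_{ij}:=\xi_i(1-\xi_j)(1-q_i)q_j$ and $\theta_{ij}:=q_i(1-q_j)+q_j(1-q_i)$. Substituting
$\xi_i=q_i+\varepsilon_i$ gives
\begin{align}
    \omega_{ij}-\omega_{ji}&=V_j\varepsilon_i-V_i\varepsilon_j+(q_i-q_j)\varepsilon_i\varepsilon_j,\label{eq:minus}\\
    \omega_{ij}+\omega_{ji}&=2V_iV_j+(1-2q_i)V_j\varepsilon_i+(1-2q_j)V_i\varepsilon_j
    -\theta_{ij}\varepsilon_i\varepsilon_j.\label{eq:plus}
\end{align}
Define
\begin{gather*}
    W:=\frac1V\sum_{i<j}(x_i-x_j)(\omega_{ij}-\omega_{ji}),\qquad
    Q:=\frac1V\sum_{i<j}(x_i-x_j)(q_j-q_i)\varepsilon_i\varepsilon_j,\\
    \Gamma:=\frac1{2V}\sum_{i<j}(x_i-x_j)^2(\omega_{ij}+\omega_{ji}).
\end{gather*}
By \eqref{eq:minus}, $Z^\circ=W+Q$.

Fix $i\ne j$, and condition on $d$ and on all $\xi_k$ with $k\ne i,j$. Both $\omega_{ij}$ and $\omega_{ji}$ vanish unless
$\xi_i+\xi_j=1$. In that case the configurations $(1,0)$ and $(0,1)$ have probabilities proportional to $q_i(1-q_j)$ and
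$q_j(1-q_i)$, so $\omega_{ij}$ and $\omega_{ji}$ have the same conditional mean. The values of $Z^\circ$ at these two
configurations differ by $x_i-x_j$. Hence
\begin{equation*}
    \E(\omega_{ij}-\omega_{ji}\mid d)=0,\qquad
    \E\{(\omega_{ij}-\omega_{ji})Z^\circ\mid d\}=\tfrac12(x_i-x_j)\E(\omega_{ij}+\omega_{ji}\mid d).
\end{equation*}
Thus $\E(W\mid d)=0$ and $\Cov(W,Z^\circ\mid d)=\E(\Gamma\mid d)$, which proves the two conditional identities.

The variables $\varepsilon_i$ and $\varepsilon_i\varepsilon_j$, $i<j$, are centered and mutually orthogonal. Therefore
\begin{equation*}
    \E Q^2\le\frac{R^2}{V^2}\sum_{i<j}V_iV_j(q_i-q_j)^2\le\frac{R^2}V\sum_iV_iq_i^2.
\end{equation*}
By \eqref{eq:plus}, $\E\Gamma=V^{-1}\sum_{i<j}V_iV_j(x_i-x_j)^2=\Var(Z^\circ)$. The coefficients of $\varepsilon_i$ and
$\varepsilon_i\varepsilon_j$ in $\Gamma$ are at most $R^2/2$ and $R^2\theta_{ij}/(2V)$ in absolute value. The bound on
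$\Var(\Gamma)$ follows from $\theta_{ij}^2\le\theta_{ij}\le2\max_kq_k$ and $\sum_{i<j}V_iV_j\le V^2/2$.
\end{proof}

\subsection{The third derivative}

\begin{lem}
\label{lem:third}
Let $w_1,\dots,w_m>0$, $0\le d\le m$, and $\psi(z):=\log\sigma_d(w_1e^{zx_1},\dots,w_me^{zx_m})$. Then
$|\psi'''(0)|\le R\,\psi''(0)$.
\end{lem}

This is generalized self-concordance in the sense of \citet{bach2010}. The proof uses two classical tools: the half-plane
property of $\sigma_d$ \citep[see][]{choe2004}, and the coefficient argument of \citet{rogosinski1932} for typically real
functions.

\begin{proof}
We may assume $R>0$. If complex numbers $z_1,\dots,z_m$ lie in an open half-plane whose boundary passes through the
origin, then $\sigma_d(z_1,\dots,z_m)\ne0$. Indeed, $(m-d)!\,\sigma_d$ is the value at $u=0$ of the $(m-d)$th derivative
of $\prod_i(u+z_i)$. By the Gauss--Lucas theorem, the zeros of that derivative lie in the convex hull of the $-z_i$, which
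excludes the origin.

Put $z_i:=w_ie^{zx_i}$. When $|\im z|<\pi/R$, the arguments $x_i\im z$ differ pairwise by less than $\pi$. Hence $\psi'$ is
analytic on this strip, and it is real on the real axis. We claim that
\begin{equation}
    \im\psi'(z)\ge0\qquad\text{whenever }0<\im z<\pi/R. \label{eq:pick}
\end{equation}
Fix such a $z$. For real $c$, let $F_c(u)$ be the polynomial obtained from $\sigma_d(z_1,\dots,z_m)$ by replacing $z_i$
with $uz_i$ for every $i$ with $x_i>c$. Write $x_i=x_{\min}+\int_{x_{\min}}^{x_{\max}}\one(x_i>c)\dd c$. The chain rule and
the homogeneity of $\sigma_d$ give
\begin{equation*}
    \psi'(z)=d\cdot x_{\min}+\int_{x_{\min}}^{x_{\max}}\frac{F_c'(1)}{F_c(1)}\dd c.
\end{equation*}
If $x_i>c\ge x_j$, then $(x_i-x_j)\im z\in(0,\pi)$. So if $u\ne0$ has argument in $(-\pi,0]$, the arguments of the
modified variables still differ pairwise by less than $\pi$, and $F_c(u)\ne0$. Every zero $u_k$ of $F_c$ therefore has
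$\im u_k\ge0$ and $u_k\ne1$. It follows that $F_c'(1)/F_c(1)=\sum_k(1-u_k)^{-1}$ has nonnegative imaginary part, which
proves \eqref{eq:pick}.

On the unit disc define
\begin{equation*}
    g(\zeta):=\psi'\Bigl(\frac2R\log\frac{1+\zeta}{1-\zeta}\Bigr)=\sum_{k\ge0}g_k\zeta^k.
\end{equation*}
The coefficients are real, with $g_1=4\psi''(0)/R$ and $g_2=8\psi'''(0)/R^2$. By \eqref{eq:pick}, $\im g\ge0$ on the upper
half of the disc. Since $2\sin\phi\pm\sin2\phi\ge0$ on $[0,\pi]$, for $0<s<1$ we get
\begin{equation*}
    0\le\frac2\pi\int_0^\pi\im g(se^{\mathrm i\phi})\,(2\sin\phi\pm\sin2\phi)\dd\phi=2g_1s\pm g_2s^2.
\end{equation*}
Letting $s\uparrow1$ gives $|g_2|\le2g_1$, which is the assertion.
\end{proof}

\subsection{Fitted and conditional probabilities}

Let $0<d<m$, and let $\pi_i$ be the inclusion probabilities of rejective sampling of size $d$ with weights $w_i>0$. Let
$\tq_i:=\widetilde aw_i/(1+\widetilde aw_i)$, where $\sum_i\tq_i=d$. Put $\gamma_i:=\pi_i-\tq_i$ and
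$\pi^*:=\max_i\pi_i$.

\begin{lem}
\label{lem:fit}
\leavevmode
\begin{enumerate}
    \item[(i)] If $w_i=\max_jw_j$, then $\pi_i=\pi^*$ and $\gamma_i\ge0$.
    \item[(ii)] $\sum_i|\gamma_i|\le2\pi^*$ and $\sum_i|\gamma_ix_i|\le(2\pi^*\sum_i\pi_ix_i^2)^{1/2}$.
    \item[(iii)] Replacing every $w_j$ by $w_je^{x_j}$ multiplies each $\pi_i$ by at most $e^R$.
\end{enumerate}
\end{lem}

\begin{proof}
We start from standard facts about rejective sampling \citep{hajek1964,chen1994}. Let $\xi_i$ be the inclusion
indicators. For $i\ne j$, let $s_k$ be the $k$th elementary symmetric polynomial in the weights other than $w_i$ and
$w_j$. The pair $(\xi_i,\xi_j)$ takes the values $(1,1),(1,0),(0,1),(0,0)$ with probabilities proportional to
$w_iw_js_{d-2}$, $w_is_{d-1}$, $w_js_{d-1}$, $s_d$. Thus $\pi_i\ge\pi_j$ when $w_i\ge w_j$, and
\begin{equation}
    w_j\P(\xi_i=1,\xi_j=0)=w_i\P(\xi_i=0,\xi_j=1). \label{eq:swap}
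\end{equation}
Newton's inequality $s_{d-1}^2\ge s_ds_{d-2}$ shows that $c_{ij}:=-\Cov(\xi_i,\xi_j)\ge0$. Because the sample size is
fixed, $\sum_{i:\,i\ne j}c_{ij}=\pi_j(1-\pi_j)$.

Along the weights $w_je^{zx_j}$ with $z$ real, the derivative of $\pi_i$ is $\sum_{j\ne i}c_{ij}(x_i-x_j)\le R\pi_i$. This
proves (iii).

In \eqref{eq:swap}, substitute $w_i\propto\tq_i/(1-\tq_i)$ and $\P(\xi_i=1,\xi_j=0)=\pi_i(1-\pi_j)+c_{ij}$. With
$\alpha_i:=\tq_i(1-\pi_i)>0$ we have $(1-\tq_i)\pi_i=\alpha_i+\gamma_i$, and \eqref{eq:swap} becomes
\begin{equation}
    \gamma_i\alpha_j-\gamma_j\alpha_i=(\tq_i-\tq_j)c_{ij}. \label{eq:gamma}
\end{equation}
Summing over $j\ne i$ and using $\sum_j\gamma_j=0$ gives $\gamma_i\sum_j\alpha_j=\sum_{j\ne i}(\tq_i-\tq_j)c_{ij}$. This
completes the proof of (i).

Let $g:=\sum_{i:\,\gamma_i>0}\gamma_i=\frac12\sum_i|\gamma_i|$. Take any $j$ with $\gamma_j\le0$, of which there is at least
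one, and sum \eqref{eq:gamma} over the $i$ with $\gamma_i>0$. These $i$ have $\tq_i\le\pi^*$, so
$g\alpha_j\le\pi^*\pi_j(1-\pi_j)$, that is, $g\tq_j\le\pi^*\pi_j$. Since $\tq_j\ge\pi_j$ and $\tq_j\ge|\gamma_j|$, we obtain
$g\le\pi^*$ and $g|\gamma_j|\le\pi^*\pi_j$. The last inequality also holds when $\gamma_j>0$, because then
$\gamma_j\le\pi_j$. Finally, by the Cauchy--Schwarz inequality,
\begin{equation*}
    \Bigl(\sum_i|\gamma_ix_i|\Bigr)^2\le2g\sum_i|\gamma_i|x_i^2\le2\pi^*\sum_i\pi_ix_i^2. \qedhere
\end{equation*}
\end{proof}

\section{Proofs for the efficiency bound}

\subsection{Preliminaries}

Write $\lambda_i:=\lambda(\cdot;L_i)$ and $y_i:=Y_iv(\cdot;L_i)$. Let $\mF_t$ be generated by all the covariates and by the
failures and censorings up to time $t$. We use the following standard consequences of \eqref{eq:model} and independence
\citep[Chapters~1 and~2]{fleming1991}.
\begin{itemize}
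    \item The process $N_i$ has compensator $\int Y_i\lambda_i\dd A$. The $M_i$ are orthogonal square-integrable
    martingales with predictable variations $\int y_i\dd A$.
    \item Almost surely, no two failures are tied outside $\mJ$.
    \item For $t\in\mJ$, given $\mF_{t-}$, the variables $\delta N_i(t)$ with $i\in\mR_t$ are independent Bernoulli, with
    means $q_i=a_t\lambda_i(t)$ and variances $a_ty_i(t)$.
\end{itemize}
With $\mG_t:=\mF_{t-}\vee\sigma(d_t)$, the failures at $t\in\mJ$ therefore follow rejective sampling with weights
$e^{\beta^\top L_i}$ given $\mG_t$. We also have
\begin{equation}
    \E\Bigl\{\Bigl(\int Y\lambda\dd A\Bigr)^k\Bigm|L\Bigr\}\le k!,\qquad k=1,2,\dots. \label{eq:mom}
\end{equation}
To see this, bound the power by $k!$ times the integral over $t_1\le\dots\le t_k$. Then integrate out $t_k,\dots,t_1$ in
turn, using $\int_{[t,\infty)}\P(X\ge u\mid L)\lambda(u;L)\dd A(u)\le\P(X\ge t\mid L)$, which follows from
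\eqref{eq:model}.

\subsection{Proof of Proposition~\ref{prop:bound}}

Let $\mathcal T_l:=\{t:\P(X\ge t\mid L=l)>0\}$.

(i) Suppose that $h^\top\mI h=0$ with $h\ne0$. Then $h^\top L=h^\top\mu(t)$ almost everywhere on $\{Y(t)=1\}$ with respect
to $\P\otimes A$. The pair $(\beta+h,e^{-h^\top\mu}A)$ gives the same hazard as $(\beta,A)$ on this set. It therefore
satisfies \eqref{eq:model}, and the coefficient is not identified.

Conversely, suppose that $(\beta+h,A')$ also satisfies \eqref{eq:model}. For almost every $l$, the two pairs give the same
hazard on $\mathcal T_l$. Dividing the hazard by one minus its jump shows that $A=e^{h^\top l}A'$ on $\mathcal T_l$. By
$\sigma$-finiteness, $A(\mathcal T_{l_1}\cap\mathcal T_{l_2})=0$ for almost every pair $(l_1,l_2)$ with
$h^\top l_1\ne h^\top l_2$. For two independent observations, Fubini's theorem then gives
\begin{equation*}
    h^\top\mI h=\int\frac{\E[y_1(t)y_2(t)\{h^\top(L_1-L_2)\}^2]}{2\E y(t)}\dd A(t)=0.
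\end{equation*}
So $h=0$ if $\mI$ is nonsingular.

(ii) By the usual factorization of the density \citep[Proposition~1]{baer2026}, the law of $(X,\Delta)$ given $L=l$ is that
of $(T\wedge C,\one(T\le C))$ for some independent $T,C\in(0,\infty]$, where $T$ has hazard $\lambda(\cdot;l)\dd A$ on
$\mathcal T_l$ and zero elsewhere. Define $\P_\epsilon$ by keeping the laws of $L$ and of $C$ given $L$, and replacing
$(\beta,A)$ with $(\beta+\epsilon h,e^{-\epsilon g}A)$ in the hazard of $T$.

Put $w:=e^{\beta^\top L}$ and $u(t):=h^\top L-g(t)$, which is bounded given $L$. The hazard of $T$ and minus the logarithm
of its survival function both change by factors bounded away from zero and infinity. Hence $\P_\epsilon$ is equivalent to
$\P$ and belongs to $\M$. Its likelihood ratio $r_\epsilon$ satisfies
\begin{equation*}
    \log r_\epsilon=\epsilon\Delta u(X)-\int_{\mJ^c}Yw(e^{\epsilon u}-1)\dd A
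    -\sum_{t\in\mJ}Y(t)\log\frac{1+a_twe^{\epsilon u(t)}}{1+a_tw}.
\end{equation*}
Since $\int Y\lambda\dd A<\infty$ almost surely, this is continuously differentiable in $\epsilon$. The derivative is
$\int u\dd M_\epsilon$, where $M_\epsilon$ is the failure martingale under $\P_\epsilon$. The Fisher information is
therefore
\begin{equation*}
    \E\Bigl\{r_\epsilon\,\frac{\Delta u(X)^2}{1+a_Xwe^{\epsilon u(X)}}\Bigr\}.
\end{equation*}
The corresponding conditional expectation given $L$ is continuous in $\epsilon$ by Scheff\'e's lemma, and it is at most
$(|h||L|+\sup|g|)^2$. So the information is finite and continuous by dominated convergence. A family with a continuously
differentiable root density and finite continuous information is differentiable in quadratic mean
\citep[Lemma~7.6]{vaart1998}. \qed

\subsection{Proof of Theorem~\ref{thm:info}}
\label{sec:pf-info}

For later use, we replace $h^\top L$ by a general real function $f=f(L)$ with $\E f^2<\infty$, while keeping the weights
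$e^{\beta^\top L_i}$ unchanged. Write $f_i:=f(L_i)$ and $\mu_f:=\E(yf)/\E y$, and put
\begin{gather*}
    Z(f):=\sum_i\int(f_i-\mu_f)\dd M_i,\qquad \mI(f):=\int\E\{y(f-\mu_f)^2\}\dd A,\\
    U(f):=\sum_t\sum_{i\in\mR_t}f_i\{\delta N_i(t)-\pi_i(t;\beta)\}.
\end{gather*}
Let $H(f)$ be the sum over $t$ of the rejective sampling variances of the selected total of the $f_i$. Then $Z$ and $U$ are
linear in $f$, and $\mI$ and $H$ are nonnegative quadratic forms. By \eqref{eq:mom},
$\E Z(f)^2=n\mI(f)\le n\E f^2$. Let
\begin{equation*}
    s(t):=\sum_iy_i(t),\qquad \bar f(t):=\frac1{s(t)}\sum_iy_i(t)f_i.
\end{equation*}
When $s=0$ we set $\bar f:=\mu_f$, and other ratios with denominator $s$ are zero.

\medskip\noindent\emph{Step 1: an orthogonal decomposition.}
Outside $\mJ$ we have $y_i=Y_i\lambda_i$ and there are no ties. Since $\sum_iy_i(f_i-\bar f)=0$, the contributions of
$\mJ^c$ to $U(f)$ and to $Z(f)-U(f)$ are
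\begin{equation}
    \sum_i\int_{\mJ^c}(f_i-\bar f)\dd M_i\qquad\text{and}\qquad\sum_i\int_{\mJ^c}(\bar f-\mu_f)\dd M_i, \label{eq:cont}
\end{equation}
and these are orthogonal. The contribution of $t\in\mJ$ to $Z(f)$ is
\begin{equation}
    Z_t:=Z_t^\circ+\{\bar f(t)-\mu_f(t)\}\Bigl(d_t-\sum_{i\in\mR_t}q_i\Bigr),\qquad
    Z_t^\circ:=\sum_{i\in\mR_t}\{f_i-\bar f(t)\}\{\delta N_i(t)-q_i\}. \label{eq:atom}
\end{equation}
Its contributions to $U(f)$ and to $Z(f)-U(f)$ are $Z_t-\E(Z_t\mid\mG_t)$ and $\E(Z_t\mid\mG_t)$. These two variables are
orthogonal, $\mF_t$-measurable, and centered given $\mF_{t-}$. They are thus orthogonal to the corresponding variables at
every other mass point. They are also orthogonal to both terms of \eqref{eq:cont}, whose conditional expectations given
$\mF_t$ are $\mF_{t-}$-measurable. All the sums over $\mJ$ converge in $L_2$, and so $U(f)$ is orthogonal to $Z(f)-U(f)$.

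With $\nu:=s^{-1}\sum_iy_i(f_i-\bar f)^2$, we have
\begin{equation}
    H(f)=\sum_i\int_{\mJ^c}\nu\dd N_i+\sum_{t\in\mJ}\Var(Z_t^\circ\mid\mG_t). \label{eq:H}
\end{equation}
Taking expectations term by term shows that $\E H(f)=\E U(f)^2$. Hence
\begin{equation}
    \E\{Z(f)-U(f)\}^2+\E H(f)=n\mI(f)\le n\E f^2. \label{eq:pyth}
\end{equation}
This gives the equality in \eqref{eq:loss}.

\medskip\noindent\emph{Step 2: the loss.}
From now on, suppose that $f$ takes values in an interval of length $R$. Apply Lemma~\ref{lem:pair} conditionally on
$\mF_{t-}$, and call the resulting variables $Q_t$ and $\Gamma_t$. They are zero if $\mR_t$ is empty. The two summands of
$Z_t$ in \eqref{eq:atom} are orthogonal given $\mF_{t-}$, and the second is $\mG_t$-measurable. Therefore
\begin{align}
    \E\{Z(f)-U(f)\}^2&=\E\int s(\bar f-\mu_f)^2\dd A+\sum_{t\in\mJ}\E\{\E(Z_t^\circ\mid\mG_t)\}^2\notag\\
    &\le\E\int s(\bar f-\mu_f)^2\dd A+\sum_{t\in\mJ}\E Q_t^2. \label{eq:twoloss}
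\end{align}

Fix $t$ with $0<\E y(t)<\infty$. Other times do not contribute, because $\int\E y\dd A\le1$. Let $\bar f_{-1}$ be $\bar f$
computed without subject~1. It is bounded and independent of the centered variable $y_1(f_1-\mu_f)$, and
$\bar f-\bar f_{-1}=(y_1/s)(f_1-\bar f_{-1})$. By symmetry,
\begin{align*}
    \E\{s(\bar f-\mu_f)^2\}&=n\E\{y_1(f_1-\mu_f)(\bar f-\mu_f)\}\\
    &=n\E\{y_1(f_1-\mu_f)(\bar f-\bar f_{-1})\}\le R^2\,\E\sum_i\frac{y_i}s\,y_i.
\end{align*}
By Lemma~\ref{lem:pair}, $\E Q_t^2\le R^2a_t\,\E\sum_i(y_i/s)Y_ia_t\lambda_i^2$. Since
$y_i+Y_ia_t\lambda_i^2=Y_i\lambda_i$, adding the two bounds gives
\begin{equation}
    \E\int s(\bar f-\mu_f)^2\dd A+\sum_{t\in\mJ}\E Q_t^2\le R^2\,\E\int\sum_i\frac{y_i}s\,Y_i\lambda_i\dd A\le R^2\rho_n.
    \label{eq:key}
\end{equation}
Together with \eqref{eq:twoloss}, this proves the inequality in \eqref{eq:loss}.

\medskip\noindent\emph{Step 3: the observed information.}
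We have $s\nu=\sum_iy_i(f_i-\mu_f)^2-s(\bar f-\mu_f)^2$ and $\E(\Gamma_t\mid\mF_{t-})=a_ts(t)\nu(t)$. So \eqref{eq:H} and
Lemma~\ref{lem:pair} give $H(f)-n\mI(f)=T_1-T_2+T_3+T_4+T_5$, where
\begin{gather*}
    T_1:=\sum_i\Bigl\{\int y_i(f_i-\mu_f)^2\dd A-\mI(f)\Bigr\},\quad
    T_2:=\int s(\bar f-\mu_f)^2\dd A,\quad T_3:=\sum_i\int_{\mJ^c}\nu\dd M_i,\\
    T_4:=\sum_{t\in\mJ}\{\E(\Gamma_t\mid\mG_t)-\E(\Gamma_t\mid\mF_{t-})\},\qquad
    T_5:=\sum_{t\in\mJ}\Cov(Q_t,Z_t^\circ\mid\mG_t).
\end{gather*}
Note that $\nu\le R^2/4$, $\E\int s\dd A\le n$, and $\rho_n\le n$.

By independence and \eqref{eq:mom}, $\E T_1^2\le2R^4n$. By \eqref{eq:key}, $\E T_2\le R^2\rho_n\le R^2\sqrt{n\rho_n}$. The
martingale isometry gives $\E T_3^2\le R^4n/16$. The summands of $T_4$ are orthogonal, so Lemma~\ref{lem:pair} gives
$\E T_4^2\le R^4(n+\rho_n)/4\le R^4n/2$. Finally, $\sum_t\E(Z_t^\circ)^2\le\E\int s\nu\dd A\le R^2n/4$, so the
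Cauchy--Schwarz inequality and \eqref{eq:key} give $\E|T_5|\le R^2\sqrt{n\rho_n}/2$. In total,
\begin{equation*}
    \E|H(f)-n\mI(f)|\le R^2\sqrt n\,\bigl(2.4+1.5\sqrt{\rho_n}\bigr)\le3R^2\sqrt{n(1+\rho_n)},
\end{equation*}
which is \eqref{eq:obs}. \qed

\subsection{Proof of Lemma~\ref{lem:rho}}

Place subject $i$ in group $k$ if $\lfloor\beta^\top L_i\rfloor=k$. Let $n_k$ be the size of group $k$, and let $m_k(t)$ be
the number of its members at risk at $t$. Within a group, the values $\lambda_i(t)$ differ by a factor of at most $e$.
Hence
\begin{equation*}
    \max_iY_i(t)\lambda_i(t)\le e\sum_k\sum_{i\text{ in group }k}\frac{Y_i(t)\lambda_i(t)}{m_k(t)},
\end{equation*}
with $0/0=0$. The process $m_k$ is predictable, and it is at least $j$ at the $j$th largest $X_i$ in group $k$. Therefore
\begin{equation*}
    \rho_n\le e\,\E\sum_k\sum_{i\text{ in group }k}\frac{\Delta_i}{m_k(X_i)}
    \le e\,\E\sum_k\sum_{j=1}^{n_k}\frac1j\le2e\sum_k\E\log(1+n_k).
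\end{equation*}
Jensen's inequality gives the first bound. For the second, bound the terms with $-K\le k<K$ by $\log(1+n)$, and use
$\log(1+x)\le x$ for the others.

Now let $\E|L|^3<\infty$, and put $P_k:=\P(\lfloor\beta^\top L\rfloor=k)$ and $m:=n^{1/4}$. For $k\ne0$, the inequality
$\log(1+xz)\le\log(1+x)+z$ for $x,z\ge0$ gives
\begin{equation*}
    \log(1+nP_k)\le\log\{1+(m/|k|)^3\}+m|k|^3P_k.
\end{equation*}
The sum of the right side over $k\ne0$ is at most $2m\int_0^\infty\log(1+x^{-3})\dd x+m\sum_k|k|^3P_k=O(m)$. The term
$k=0$ is at most $\log(1+n)$. \qed

\section{Proofs for efficient estimation}

Write $\mB_n(c):=\{b:|b-\beta_0|\le c/\sqrt n\}$ and $D_n:=\max_{i,j\le n}|L_i-L_j|$. Let $\|\cdot\|$ be the operator norm
and $\|\cdot\|_2$ the $L_2$ norm.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:unif}}
\label{sec:pf-main}

By Proposition~\ref{prop:bound}, a constant sequence with identified coefficient satisfies Assumption~\ref{asp:unif}. It
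therefore suffices to prove Theorem~\ref{thm:unif}. Put
\begin{equation*}
    \eta(K):=\sup_n\bigl[\E\{|L|^2\one(|L|>K)\}\bigr]^{1/2}.
\end{equation*}
Then $\eta(0)<\infty$, $\eta(K)\to0$ as $K\to\infty$, and $\|\mI\|\le\eta(0)^2$. The laws of $\beta_0^\top L$ are tight,
so $\rho_n=o(n)$ by Lemma~\ref{lem:rho}. Also $D_n=o_\P(\sqrt n)$, because
$\P(\max_i|L_i|>\epsilon\sqrt n)\le\eta(\epsilon\sqrt n)^2/\epsilon^2$ for every $\epsilon>0$.

\medskip\noindent\emph{Step 1: the score and information at $\beta_0$.}
Fix a unit vector $h$, and split $f:=h^\top L$ into $f':=f\one(|L|\le K)$ and $f'':=f-f'$. Apply the bounds of
Section~\ref{sec:pf-info} to $f'$ with $R=2K$, and apply \eqref{eq:pyth} to $f''$. This gives
\begin{equation*}
    n^{-1/2}\|Z(f)-U(f)\|_2\le2K\sqrt{\rho_n/n}+\eta(K).
\end{equation*}
Since $H$ is a nonnegative quadratic form, $|H(f)-H(f')|\le H(f'')+2\{H(f')H(f'')\}^{1/2}$. By \eqref{eq:pyth}, the right
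side has mean at most $3n\eta(0)\eta(K)$. In the same way, $|\mI(f)-\mI(f')|\le3\eta(0)\eta(K)$. Hence
\begin{equation*}
    \E|n^{-1}H(f)-\mI(f)|\le12K^2\sqrt{(1+\rho_n)/n}+6\eta(0)\eta(K).
\end{equation*}
Let $n\to\infty$ and then $K\to\infty$. As $h$ is arbitrary and $p$ is fixed,
\begin{equation}
    n^{-1/2}\{U_n(\beta_0)-Z_n\}=o_\P(1),\qquad n^{-1}H_n(\beta_0)-\mI=o_\P(1). \label{eq:atbeta}
\end{equation}

\medskip\noindent\emph{Step 2: a neighborhood of $\beta_0$.}
Applying Lemma~\ref{lem:third} at each failure time gives, for all $b,u\in\R^p$,
\begin{equation*}
    |\nabla^3\ell_n(b)[u,u,u]|\le D_n|u|\,u^\top H_n(b)u\le D_n\|H_n(b)\|\,|u|^3.
\end{equation*}
By polarization, the norm of a symmetric trilinear form is at most $9/2$ times its supremum over the diagonal of unit
vectors. So the derivative of $H_n$ at $b$ in any unit direction has norm at most $5D_n\|H_n(b)\|$. Gronwall's inequality
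yields
\begin{equation*}
    \|H_n(b)-H_n(\beta_0)\|\le\bigl(e^{5D_n|b-\beta_0|}-1\bigr)\|H_n(\beta_0)\|.
\end{equation*}
Combining this with \eqref{eq:atbeta} and $D_n=o_\P(\sqrt n)$, we find that for every $c>0$,
\begin{align}
    \sup_{b\in\mB_n(c)}\|n^{-1}H_n(b)-\mI\|&=o_\P(1), \label{eq:localH}\\
    \sup_{|u|\le c}\bigl|n^{-1/2}U_n(\beta_0+u/\sqrt n)-n^{-1/2}Z_n+\mI u\bigr|&=o_\P(1). \label{eq:localU}
\end{align}

\medskip\noindent\emph{Step 3: the maximizer.}
We have $n^{-1/2}Z_n=O_\P(1)$, and $\mI$ is bounded below. Given $\epsilon>0$, by \eqref{eq:localU} there is a $c$ such
that, for large $n$ and with probability at least $1-\epsilon$,
\begin{equation*}
    u^\top U_n(\beta_0+u/\sqrt n)<0\qquad\text{for all }|u|=c.
\end{equation*}
On this event the concave function $\ell_n$ has a maximizer in the interior of $\mB_n(c)$, and $U_n$ has no root outside
$\mB_n(c)$. By \eqref{eq:localH}, $\ell_n$ is strictly concave on $\mB_n(c)$ with probability tending to one. Thus $\bhat$
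exists and is unique with probability tending to one, and $\sqrt n(\bhat-\beta_0)=O_\P(1)$. Evaluating \eqref{eq:localU}
and \eqref{eq:localH} at $\bhat$ gives \eqref{eq:main}.

\medskip\noindent\emph{Step 4: the limit laws.}
Split $h^\top\Seff$ according to $f=f'+f''$. The first part is at most $2K(1+\int Y\lambda\dd A)$ in absolute value, so
its fourth moment is bounded uniformly in $n$ by \eqref{eq:mom}. The second part has $L_2$ norm at most $\eta(K)$. Hence
$|\Seff|^2$ is uniformly integrable, and Lindeberg's theorem shows that $(n\mI)^{-1/2}Z_n$ is asymptotically standard
normal. By \eqref{eq:main}, so is $(n\mI)^{1/2}(\bhat-\beta_0)$. A Taylor expansion about $\bhat$ and \eqref{eq:localH}
give
\begin{equation*}
    2\{\ell_n(\bhat)-\ell_n(\beta_0)\}=n(\bhat-\beta_0)^\top\mI(\bhat-\beta_0)+o_\P(1),
\end{equation*}
which has the stated $\chi^2_p$ limit.

\medskip\noindent\emph{Step 5: the rate.}
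If $|L|\le K$ for all $n$, then $\eta(K)=0$ and $D_n\le2K$, and Lemma~\ref{lem:rho} gives $\rho_n=O(\log n)$. The
inequalities in Steps~1 and~2 show that every $o_\P(1)$ in \eqref{eq:atbeta}--\eqref{eq:localU} is
$O_\P(\sqrt{(1+\rho_n)/n})$. Step~3 carries this rate over to \eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:two}}

Choose $\alpha$ with $\max(r,1)<\alpha<2$. Let $L$ be symmetric with $\P(|L|>x)=x^{-\alpha}$ for $x\ge1$. Let the failure
time be standard exponential and independent of $L$, and censor it at $1/|L|$. Then $\beta_0=0$, $\mu=0$ by symmetry, and
$0<\mI=\E(L^2X)\le\E|L|<\infty$. The martingale isometry gives $\E U_n(0)^2\le n\E(L^2X)$, so $U_n(0)=O_\P(\sqrt n)$.

Let $\bar L_t$ be the mean covariate in $\mR_t$. There are no ties, and
\begin{equation*}
    \ell_n(b)-\ell_n(0)=bU_n(0)-\sum_{t:\,d_t=1}\log\Bigl\{\frac1{|\mR_t|}\sum_{j\in\mR_t}e^{b(L_j-\bar L_t)}\Bigr\}.
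\end{equation*}
Each logarithm is nonnegative by Jensen's inequality. The smallest failure time is $O_\P(1/n)$, whereas the smallest
censoring time is of exact order $n^{-1/\alpha}$ in probability. So, with probability tending to one, all $n$ subjects are
at risk at the first failure. The sample mean of $L$ is $O_\P(1)$, while $\max_jL_j$ and $-\min_jL_j$ are of exact order
$n^{1/\alpha}$ in probability.

Fix $\epsilon>0$ and take $b=\pm\epsilon/\sqrt n$. The logarithm at the first failure is at least
$\max_jb(L_j-\bar L_t)-\log n$, which tends to infinity in probability because $1/\alpha>1/2$. Hence
$\ell_n(\pm\epsilon/\sqrt n)<\ell_n(0)$ with probability tending to one. By concavity, $\sqrt n\,\bhat\to0$ in probability.
The expansion \eqref{eq:main} would instead give a normal limit with variance $1/\mI>0$. \qed

\subsection{Proof of Theorem~\ref{thm:profile}}

With $\gamma_i(t;b):=\pi_i(t;b)-\tq_i(t;b)$, almost surely
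\begin{equation}
    \widetilde U_n(b)-U_n(b)=\sum_{t\in\mJ:\,1<d_t<|\mR_t|}\ \sum_{i\in\mR_t}\gamma_i(t;b)L_i. \label{eq:diff}
\end{equation}

\medskip\noindent\emph{Part (i).}
Let $\pi_t^*:=\max_{i\in\mR_t}\pi_i(t;\beta_0)$, taken to be zero if $d_t=0$. Split each $L_i$ according to whether
$|L_i|\le K$. Parts (ii) and (iii) of Lemma~\ref{lem:fit} give
\begin{equation*}
    \sup_{b\in\mB_n(c)}|\widetilde U_n(b)-U_n(b)|\le e^{cD_n/\sqrt n}\,\Xi_n,
\end{equation*}
where
\begin{equation*}
    \Xi_n:=\sum_{t\in\mJ}\Bigl[2K\pi_t^*
    +\Bigl\{2\pi_t^*\sum_{i\in\mR_t}\pi_i(t;\beta_0)|L_i|^2\one(|L_i|>K)\Bigr\}^{1/2}\Bigr].
\end{equation*}
Recall that $\pi_i(t;\beta_0)=\E\{\delta N_i(t)\mid\mG_t\}$. By Lemma~\ref{lem:fit}(i), the maximum $\pi_t^*$ is attained
by a subject with the largest weight, and this subject can be chosen $\mF_{t-}$-measurably. Hence
$\E\sum_{t\in\mJ}\pi_t^*\le\rho_n':=\min(\rho_n,|\mJ|)$. Since each subject fails at most once, the Cauchy--Schwarz
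inequality gives
\begin{equation}
    \E\Xi_n\le2K\rho_n'+\eta(K)\sqrt{2n\rho_n'}. \label{eq:Xi}
\end{equation}

Take $K=\epsilon n^{1/4}$ with $\epsilon>0$ fixed. If $\mJ$ is finite, the right side of \eqref{eq:Xi} is $o(\sqrt n)$. If
$\E|L|^3<\infty$, then $\rho_n'=O(n^{1/4})$ by Lemma~\ref{lem:rho}, and $\eta(K)^2=o(n^{-1/4})$. The right side is then at
most $C\epsilon\sqrt n+o(\sqrt n)$, with $C$ free of $\epsilon$. In both cases, since $\epsilon$ is arbitrary,
\begin{equation*}
    \sup_{b\in\mB_n(c)}|\widetilde U_n(b)-U_n(b)|=o_\P(\sqrt n).
\end{equation*}
So \eqref{eq:localU} holds with $\widetilde U_n$ in place of $U_n$. Because $\widetilde U_n$ is the gradient of a concave
function, Step~3 of Section~\ref{sec:pf-main} shows that a root exists with probability tending to one, and that every
root has the expansion in \eqref{eq:main}.

If $L$ is bounded, take $K$ to be its bound in \eqref{eq:Xi}. Then
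$U_n(\btil)=U_n(\btil)-\widetilde U_n(\btil)=O_\P(\log n)$. By \eqref{eq:localH} and $U_n(\bhat)=0$, we also have
$U_n(\btil)=-n\{\mI+o_\P(1)\}(\btil-\bhat)$. Hence $\btil-\bhat=O_\P(\log n/n)$.

\medskip\noindent\emph{Part (ii): the distribution.}
We may assume $2\le r<3$. Choose $\kappa\in(r+1,4)$. Let $G$ and $B$ be independent, with $\P(G=k)\propto k^{-\kappa}$ for
$k\ge1$ and $B\sim\mathrm{Bernoulli}(1/2)$. Set
\begin{equation*}
    L:=\bigl(100\log(G!)+B\log2,\ GB\bigr)^\top,\qquad\beta_0:=(1,0)^\top.
\end{equation*}
Let $A$ put mass $(k!)^{-100}$ at $1/k$ for each $k\ge1$, and no mass elsewhere. Censor a subject at time $1/G$ if it has
not failed at or before that time. Then $X\le1$, and $\E|L|^r<\infty$ because $r<\kappa-1$. The covariate values $(0,0)$,
$(\log2,1)$, and $(100\log2,0)$ are not collinear, and each is at risk at time $1/2$ with positive probability. So $\mI$ is
nonsingular.

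Every subject at risk at time $1/k$ has $G\le k$. Call it \emph{leading} at that time if $G=k$. A leading subject has
failure odds $2^B$, and any other subject has odds at most $2k^{-100}$. Fix $c>0$. We bound the second coordinate of
\eqref{eq:diff} from below, uniformly over $b\in\mB_n(c)$.

There is a deterministic sequence $\epsilon_n\to0$ for which the following hold with probability tending to one:
\begin{enumerate}
    \item[(a)] $cD_n/\sqrt n\le\epsilon_n$ and $\max_iG_i\le n$;
    \item[(b)] at all times $1/k$ with $k>n^{1/8}$, only leading subjects fail.
\end{enumerate}
Indeed, (a) follows from $\E|L|^2<\infty$ and $\E G<\infty$, and (b) fails with probability at most
$2n\sum_{k>n^{1/8}}k^{-100}\to0$. We work on this event and take $n$ large. By (a), any ratio of two weights
$e^{b^\top L_i}$ is within a factor $e^{\epsilon_n}$ of its value at $\beta_0$.

\medskip\noindent\emph{Negative contributions are small.}
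By Lemma~\ref{lem:fit}(ii), time $1/k$ contributes at most $2k$ in absolute value. The times with $k\le n^{1/8}$ thus
contribute $O(n^{1/4})$ in total.

Consider a time $1/k$ in \eqref{eq:diff} with $k>n^{1/8}$. Use $i$ for the leading subjects and $j$ for the others in the
risk set. The weights at $b$ satisfy $w_j/w_i\le4n^{-12}$. By (b), $d_{1/k}$ is at most the number of leading subjects, so
a subset of size $d_{1/k}$ that contains some $j$ omits some $i$. Hence \eqref{eq:swap} gives
\begin{equation*}
    \sum_j\pi_j\le\sum_{i,j}w_j/w_i\le4n^{-10}.
\end{equation*}
The same bound on $d_{1/k}$ gives $\sum_j\tq_j\le\sum_i(1-\tq_i)$, and so
\begin{equation*}
    \Bigl(\sum_j\tq_j\Bigr)^2\le\sum_{i,j}\tq_j(1-\tq_i)\le\sum_{i,j}w_j/w_i\le4n^{-10}.
\end{equation*}
There are at most $n$ such times, and every $G_jB_j$ is at most $n$. The subjects that are not leading therefore
contribute $O(n^{-3})$ in total. Leading subjects with $B=0$ contribute zero. Leading subjects with $B=1$ have the largest
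weight in the risk set, so their contributions are nonnegative by Lemma~\ref{lem:fit}(i).

\medskip\noindent\emph{Positive contributions are large.}
Call an integer $k\in[n^{1/\kappa},2n^{1/\kappa}]$ \emph{good} if exactly three subjects have $G=k$, exactly one of them has
$B=1$, all three are at risk at $1/k$, and exactly two of them fail at that time. In this range, $n\P(G=k)$ is bounded away
from zero and infinity. A subject with $G=k$ fails before $1/k$ with probability at most
$2\sum_{j>k}(k!/j!)^{100}=o(1)$. So each $k$ in the range is good with probability bounded away from zero.

Replacing one observation by an independent copy changes the number of good integers by at most two. It leaves that number
unchanged unless the old or the new value of $G$ is in the range, an event of probability $O(n^{1/\kappa-1})$. By the
Efron--Stein inequality, the number of good integers has variance $O(n^{1/\kappa})$. By Chebyshev's inequality, it exceeds
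$c_1n^{1/\kappa}$ with probability tending to one, for some constant $c_1>0$.

At a good time, the leading weights are proportional to $(2+o(1),1,1)$ and $d_{1/k}=2$. The other subjects carry total
probability $o(1)$ under both $\pi$ and $\tq$, uniformly in $k$ and $b$. For the leading subject with $B=1$, it follows that
\begin{equation*}
    \pi_i\to\frac45,\qquad\tq_i\to\frac{2a}{1+2a},\qquad\text{where }\frac{2a}{1+2a}+\frac{2a}{1+a}=2.
\end{equation*}
The solution is $a=(1+\sqrt5)/2$, so $\tq_i\to3-\sqrt5$ and $\gamma_i\to\sqrt5-11/5>0.03$. For large $n$, each good time
thus contributes at least $0.03\,n^{1/\kappa}$ through this subject.

Altogether, with probability tending to one, the second coordinate of $\widetilde U_n(b)-U_n(b)$ is at least
$0.03\,c_1n^{2/\kappa}-O(n^{1/4})$ throughout $\mB_n(c)$. By \eqref{eq:localU},
$\sup_{b\in\mB_n(c)}|U_n(b)|=O_\P(\sqrt n)$. Since $2/\kappa>1/2$, the probability that $\widetilde U_n$ has a root in
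$\mB_n(c)$ tends to zero. \qed

\begin{thebibliography}{99}

\bibitem[Andersen and Gill(1982)]{andersen1982}
Andersen, P.~K. and Gill, R.~D. (1982). Cox's regression model for counting processes: a large sample study.
\emph{Annals of Statistics}, 10:1100--1120.

\bibitem[Arratia et~al.(2005)]{arratia2005}
Arratia, R., Goldstein, L., and Langholz, B. (2005). Local central limit theorems, the high-order correlations of
rejective sampling and logistic likelihood asymptotics. \emph{Annals of Statistics}, 33:871--914.

\bibitem[Bach(2010)]{bach2010}
Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4:384--414.

\bibitem[Baer(2026)]{baer2026}
Baer, B.~R. (2026). Semiparametric efficient estimation of the Cox regression coefficient when there can be ties.
arXiv:2608.11399.

\bibitem[Begun et~al.(1983)]{begun1983}
Begun, J.~M., Hall, W.~J., Huang, W.-M., and Wellner, J.~A. (1983). Information and asymptotic efficiency in
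parametric--nonparametric models. \emph{Annals of Statistics}, 11:432--452.

\bibitem[Chen et~al.(1994)]{chen1994}
Chen, X.-H., Dempster, A.~P., and Liu, J.~S. (1994). Weighted finite population sampling to maximize entropy.
\emph{Biometrika}, 81:457--469.

\bibitem[Choe et~al.(2004)]{choe2004}
Choe, Y.-B., Oxley, J.~G., Sokal, A.~D., and Wagner, D.~G. (2004). Homogeneous multivariate polynomials with the
half-plane property. \emph{Advances in Applied Mathematics}, 32:88--187.

\bibitem[Cox(1972)]{cox1972}
Cox, D.~R. (1972). Regression models and life-tables. \emph{Journal of the Royal Statistical Society, Series B},
34:187--220.

\bibitem[Fleming and Harrington(1991)]{fleming1991}
Fleming, T.~R. and Harrington, D.~P. (1991). \emph{Counting Processes and Survival Analysis}. Wiley.

\bibitem[H\'ajek(1964)]{hajek1964}
H\'ajek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population.
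\emph{Annals of Mathematical Statistics}, 35:1491--1523.

\bibitem[He and Yan(2026)]{he2026}
He, E. and Yan, Z. (2026). How much is lost by conditioning on the number of events? arXiv:2612.40759.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
Hjort, N.~L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, available as
arXiv:1107.3806.

\bibitem[Mantel and Haenszel(1959)]{mantel1959}
Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease.
\emph{Journal of the National Cancer Institute}, 22:719--748.

\bibitem[Neyman and Scott(1948)]{neyman1948}
Neyman, J. and Scott, E.~L. (1948). Consistent estimates based on partially consistent observations.
\emph{Econometrica}, 16:1--32.

\bibitem[Prentice and Kalbfleisch(2003)]{prentice2003}
Prentice, R.~L. and Kalbfleisch, J.~D. (2003). Mixed discrete and continuous Cox regression model.
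\emph{Lifetime Data Analysis}, 9:195--210.

\bibitem[Rogosinski(1932)]{rogosinski1932}
Rogosinski, W. (1932). \"Uber positive harmonische Entwicklungen und typisch-reelle Potenzreihen.
\emph{Mathematische Zeitschrift}, 35:93--121.

\bibitem[Tan(2020)]{tan2020}
Tan, Z. (2020). Consistent and robust inference in hazard probability and odds models with discrete-time survival data.
arXiv:2012.03451.

\bibitem[Tsiatis(1981)]{tsiatis1981}
Tsiatis, A.~A. (1981). A large sample study of Cox's regression model. \emph{Annals of Statistics}, 9:93--108.

\bibitem[van~der Vaart(1998)]{vaart1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wong(1986)]{wong1986}
Wong, W.~H. (1986). Theory of partial likelihood. \emph{Annals of Statistics}, 14:88--123.

\end{thebibliography}
\end{document}
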